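# The Steiner $k$-Cut Problem with Precomputed Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gomory–Hu tree of an $n$-vertex graph lists $n-1$ cuts from which a $(2-2/k)$-approximate Steiner $k$-cut can be assembled for every terminal set. We determine how much a longer list can help when it is fixed before the terminals are known and solutions are formed by splitting along its cuts, without merging. For lists of $n^h$ cuts, $h\ge 15$, the best worst-case ratio falls short of 2 by $2^{-\Theta(\phi)}$, up to constant factors, where $\phi=\min\{\sqrt{\log k},\ \log k/\log h\}$. In particular, lists of polynomial length reach $2-2^{-\Theta(\sqrt{\log k})}$ and no further. The lower bound is unconditional and holds in series-parallel graphs. The upper bound is an existence result. The same graphs show that when terminals arrive online and deletions are irrevocable, no randomized algorithm for multiway cut has competitive ratio below $2-O(k^{-0.226})$.

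**Key words.** Steiner $k$-cut, multiway cut, Gomory–Hu tree, lower bound, online algorithm

**AMS subject classifications.** 68W25, 68W27, 05C40, 90C27

## 1. Introduction

Let $G=(V,E)$ be a connected undirected graph on $n$ vertices with positive rational edge weights $w$. Given terminals $X\subseteq V$ and an integer $2\le k\le |X|$, the *Steiner $k$-cut problem* asks for a partition of $V$ in which at least $k$ parts contain terminals. The cost of a partition is the weight of the edges between its parts, and OPT denotes the minimum cost. The cases $X=V$ and $|X|=k$ are the $k$-cut and multiway cut problems.

Chekuri, Guha, and Naor [3], extending work of Saran and Vazirani [13], showed that $k-1$ cuts from a Gomory–Hu tree [7] give a $(2-2/k)$-approximation. Greedy splitting gives the same ratio [16]. The tree does not depend on $X$ or $k$, so a single list of $n-1$ cuts serves every instance on $G$. We ask how far the ratio can be improved by storing more. One could store many trees, all near-minimum cuts, or the optimal solutions for all small terminal sets.

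Known results do not settle this question. Manurangsi [12] showed that no polynomial-time algorithm achieves $2-\varepsilon$ for $k$-cut, assuming the small set expansion hypothesis and $\mathrm{P}\ne\mathrm{NP}$. That result concerns finding a solution, and it does not prevent a short list from containing one. For multiway cut, ratios below 1.3 are attainable once the terminals are known [2, 14]. For $k$-cut, optimal $h$-way splits give a ratio of about $2-h/k$ [15].

The closest earlier work treats exact solutions. Hassin [8] and Chitnis, Kamma, and Krauthgamer [6] showed that $O_k(n^{k-1})$ partitions contain an optimal multiway cut for every set of $k$ terminals, and [6] shows that this is tight. Vertex sparsifiers (see [4]) also summarize cuts in advance, but they store a graph on which the problem must still be solved. We know of no earlier lower bound for approximation from a list of cuts, and of no polynomial-length list that achieves $2-\omega(1/k)$.

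### 1.1. Results

Let $\mathcal F$ be a family of subsets of $V$. To *split* a part $K$ of a partition by $S\in\mathcal F$ is to replace it by $K\cap S$ and $K\setminus S$. An *$\mathcal F$-partition* is one obtained from $\{V\}$ by any number of splits. Deleting a union of cuts from $\mathcal F$, as in [3], is a special case. The *$k$-ratio* of $\mathcal F$ is the maximum, over all $X$ with $|X|\ge k$, of the cost of the cheapest feasible $\mathcal F$-partition divided by OPT. Thus the splits may be chosen with full knowledge of $X$ and with unlimited computation. Merging is excluded, since otherwise the singletons would generate every partition.

Logarithms are to base 2 unless indicated. For $h\ge15$ put

$$\phi(k,h)=\min\Big\{\sqrt{\log k},\ \frac{\log k}{\log h}\Big\}.$$

We prove the following, where $a$ is an absolute constant.

1. For all $k$ and $h$, there is a series-parallel graph on which every family of at most $n^h$ sets has $k$-ratio at least $2-a\,2^{-\phi/a}$ (section 2).
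2. For online multiway cut with $k$ arriving terminals, the optimal competitive ratio lies between $2-O(k^{-0.226})$ and $2-2/k$, with or without randomization (section 3).
3. Every graph has a family of at most $n^h$ sets whose $k$-ratio is at most $2-2^{-a\phi}/a$ for all $k$ (section 4). We make no claim about the time needed to find or use this family.

Polynomially many cuts therefore improve on the Gomory–Hu tree, from $2-2/k$ to $2-2^{-\Theta(\sqrt{\log k})}$. A constant improvement requires $2^{n^{\Omega(1)}}$ cuts. More precisely, for small fixed $\delta>0$ and $n\to\infty$, the best ratio that $2^{n^\delta}$ sets can guarantee for all $k$ is $2-2^{-\Theta(1/\delta)}$.

Both bounds have the same source. A solution gains over the factor 2 when one edge serves two cuts. In our example, the two cuts that share an edge have very different weights, and the right position for the heavier cut depends on too many light terminals to be stored. The upper bound shows that such a hierarchy of weights is the only obstacle.

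## 2. The lower bound

For $S\subseteq V$, let $\delta(S)$ be the set of edges leaving $S$, and let $c(S)=w(\delta(S))$. We write $\lambda(u,v)$ for the weight of a minimum $u$–$v$ cut, with $\lambda(v,v)=\infty$.

### 2.1. The graph and its terminals

The construction is recursive, in the manner of the diamond graphs used by Imase and Waxman [9] for online Steiner tree. Fix positive integers $d$, $M$, and $L$.

A *block* with ends $x,y$ consists of two parallel edges $xy$ and two *middle vertices*, each joined to both $x$ and $y$. It has six edges, and a minimum cut between its ends has four. It is the union of two edge-disjoint spanning trees. A *chain* consists of $L$ blocks in series.

Let $G_0$ be a single edge. Obtain $G_{j+1}$ from $G_j$ by replacing each edge with $M$ parallel chains. Edges of $G_j$ have *level* $j$ and weight $w_j=(4M)^{-j}$. Our graph is $G=G_d$. It is series-parallel and has at most $(6ML)^d$ vertices.

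Each edge or block of an intermediate graph expands into a subgraph of $G$ that meets the rest of $G$ only at its ends. By downward induction, separating the ends of a level-$j$ edge inside its expansion costs at least $w_j$. For a block in one of its chains, the corresponding cost is $4w_{j+1}=w_j/M$.

We choose the terminals at random. The edge of $G_0$ is *live*, and its ends are the terminals of level 0. For $j<d$, the chains that replace live edges of level $j$ are the *live chains of level $j$*. In each of them we *choose* one block, uniformly and independently. The six edges of that block become live, and its middle vertices become terminals of level $j+1$.

Let $X_j$ be the set of terminals of level at most $j$, let $k_j=|X_j|$, and let $X=X_d$. There are $(6M)^j$ live edges of level $j$, and

$$k_0=2,\qquad k_j-k_{j-1}=(6M)^j/3,\qquad k_d\le(6M)^d.$$

We take $k=k_d$, so all terminals must be separated.

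**Proposition 2.1.** *For every outcome of the choices, $\mathrm{OPT}\le(3/2)^d$.*

*Proof.* Delete the live edges of level $d$, whose total weight is $(3/2)^d$. By downward induction, the ends of every live edge are now disconnected inside its expansion. All edges of $G_j$ at a terminal of level $j$ are live. That terminal is therefore separated from every other vertex of $G_j$, and in particular from the rest of $X_j$. ∎

### 2.2. The cost of separating the terminals

A partition *crosses* an edge, block, or chain if it puts the two ends in different parts. Consider partitions $\mathcal P_0,\dots,\mathcal P_d$ of $V$, each refining the previous one, such that $\mathcal P_j$ separates the terminals of $X_j$ from one another. Call a live chain of level $j$ *lucky* if its chosen block is the one and only block of the chain crossed by $\mathcal P_j$. Let $\ell_j$ be the number of lucky chains of level $j$.

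**Lemma 2.2.** *The cost of $\mathcal P_d$ is at least $2(3/2)^d-1-\sum_{j<d}w_j\ell_j/M$.*

*Proof.* For a given partition, define the following counts at level $i$:

- $b_i$ is the number of crossed live edges;
- $p_i$ and $q_i$ are the numbers of live chains with at least one and at least two crossed unchosen blocks, respectively;
- $f_i$ is the number of crossed live chains with no crossed unchosen block.

All $M$ chains of a crossed edge are crossed, so $Mb_i\le p_i+f_i$ for $i<d$.

Fix $j$ and take these counts for $\mathcal P_j$. Let $N_i$ be the number of parts containing an end of a live edge of level at most $i$. Then $N_0=1+b_0\le 3/2+b_0/2$ and $N_j\ge k_j$.

Consider a live chain of level $i<j$ whose chosen block has $x$ crossed edges. The block has two edge-disjoint spanning trees, so its vertices meet at most $1+x/2$ parts. If at most one unchosen block is crossed, one of these parts contains an end of the chain and is already counted in $N_i$. If the chain is counted in $f_i$, two of these parts are already counted. Hence

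$$N_{i+1}\le N_i+b_{i+1}/2+q_i-f_i.$$

Summing over $i<j$ and using $b_i/2-f_i\le p_i/(2M)$ gives

$$k_j-\frac32\ \le\ \sum_{i<j}\Big(\frac{p_i}{2M}+q_i\Big)+\frac{b_j}{2}.\tag{1}$$

For $j<d$ we also have $f_j=\ell_j$, and so $b_j\le(p_j+\ell_j)/M$.

From now on take $p_i$, $q_i$, and $b_d$ for $\mathcal P_d$, and put $q_{-1}=0$. Define

$$a_i=\frac{p_i+\ell_i}{2M}+q_{i-1}\quad(i<d),\qquad a_d=\frac{b_d}{2}+q_{d-1}.$$

Refinement cannot decrease $p_i$ or $q_i$, so (1) gives $a_0+\dots+a_j\ge k_j-3/2$ for every $j$. Since the $w_i$ decrease, summation by parts yields

$$\sum_{i=0}^d2w_ia_i\ \ge\ w_0+\sum_{j=1}^d2w_j(k_j-k_{j-1})\ =\ 2(3/2)^d-1.$$

The expansions of the unchosen blocks of live chains are edge-disjoint, and they contain no live edge of level $d$. The cost of $\mathcal P_d$ is therefore at least

$$\sum_{i<d}\frac{w_i}{M}(p_i+q_i)+w_db_d\ \ge\ \sum_{i=0}^d2w_ia_i-\sum_{i<d}\frac{w_i\ell_i}{M},$$

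where we used $w_i/M\ge2w_{i+1}$. ∎

**Corollary 2.3.** *Suppose that, at each level, the expected fraction of live chains that are lucky is at most $\eta$. Then the expected cost of $\mathcal P_d$ is at least $\big(2-2\eta-(2/3)^d\big)(3/2)^d$.*

*Proof.* The expectation of the sum subtracted in Lemma 2.2 is at most $\eta\sum_{j<d}(3/2)^j\le2\eta(3/2)^d$. ∎

### 2.3. Small families have few lucky chains

**Lemma 2.4.** *Let $L=M$. Every nonempty family $\mathcal F$ on $G$ has $k_d$-ratio at least*

$$2-\Big(\frac23\Big)^d-\frac{2(\log|\mathcal F|+2)}{M}.$$

*Proof.* Let $e=xy$ be a live edge of level less than $d$, and let $S\in\mathcal F$ separate $x$ from $y$. In each chain of $e$, *mark* the first block whose ends $S$ separates. Let $H_S$ be the number of chains in which the marked block is the chosen one. Let $H_e$ be the maximum of $H_S$ over all such $S$, or 0 if there is none.

Conditioned on $e$ being live, $\mathbb E\,2^{H_S}=(1+1/M)^M<3$. By Jensen's inequality,

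$$\mathbb E\,H_e\le\log(1+3|\mathcal F|)\le\log|\mathcal F|+2.$$

Let $\mathcal P$ be a cheapest feasible $\mathcal F$-partition for $X$; if none exists, the ratio is infinite. Set $\mathcal P_j=\mathcal P$ for all $j$. We claim that at most $H_e$ chains of $e$ are lucky.

If $e$ is not crossed, none of its chains is lucky. Otherwise, consider the split that first separates $x$ from $y$, say of the part $K$ by the set $S$. Take a chain whose block marked by $S$ is unchosen.

- If an end of the marked block lies in $K$, then the block is crossed after this split.
- If neither end lies in $K$, then, as $x,y\in K$, each side of the marked block contains a block with exactly one end in $K$. Both of these blocks are crossed.

In either case the chain is not lucky, which proves the claim. Apply Corollary 2.3 with $\eta=(\log|\mathcal F|+2)/M$, and compare with Proposition 2.1. ∎

To obtain any $k>k_d$, attach $k-k_d$ pendant vertices by edges of arbitrarily small weight and make them terminals. This changes OPT by an arbitrarily small amount. The lower bound on the cost still applies after restricting all sets to the original vertices.

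**Theorem 2.5.** *There is a constant $a$ such that, for all $k\ge2$ and $h\ge15$, some series-parallel graph has no family of at most $n^h$ sets with $k$-ratio below $2-a\,2^{-\phi(k,h)/a}$.*

*Proof.* Let $y=\max\{\sqrt{\log k},\log h\}$, so that $y\ge3$ and $\phi=(\log k)/y\le y$. Take $L=M=2^{\lceil4y\rceil}$ and $d=\lfloor\log k/\log(6M)\rfloor\ge\phi/6-1$. If $d=0$, then $\phi\le6$ and the statement is trivial for large $a$.

Otherwise $k_d\le k$, and after padding we have $n\le k^2+k\le k^3$. Thus $\log|\mathcal F|\le3h\log k\le3y^22^y$, and $(\log|\mathcal F|+2)/M\le2^{-y}$. Lemma 2.4 gives a ratio of at least $2-(2/3)^{\phi/6-1}-2^{1-\phi}$, up to the arbitrarily small loss from padding. ∎

For families of $2^{n^\delta}$ sets with $0<\delta\le1/3$, take $d=\lfloor1/(3\delta)\rfloor$ and let $M\to\infty$. Then $n^\delta\le(6M^2)^{1/3}=o(M)$, and Lemma 2.4 gives a ratio of at least $2-(2/3)^d-o(1)$.

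## 3. Terminals that arrive online

Suppose that $G$ is known and that $k$ terminals arrive one at a time. After each arrival, the edges deleted so far must separate all terminals seen so far. Deleted edges cannot be restored. This is the multiway cut analogue of the online cut problems of Alon et al. [1].

The greedy algorithm keeps one terminal in each part. When $t$ arrives in the part of $s$, it splits that part by a minimum $s$–$t$ cut of $G$. The usual charging argument applies to it.

**Proposition 3.1.** *The greedy algorithm is $(2-2/k)$-competitive.*

*Proof.* Let $S_t$ be the part of $t$ in an optimal partition into $k$ parts, so that $\sum_tc(S_t)=2\,\mathrm{OPT}$. The pairs $st$ used by the algorithm form a spanning tree on the terminals. Root this tree at a terminal with the largest $c(S_t)$. The split for a tree edge with child $u$ costs at most $c(S_u)$, and the root is never charged. ∎

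**Theorem 3.2.** *Every randomized online algorithm for multiway cut with $k$ terminals has competitive ratio at least $2-O(k^{-0.226})$. This holds in series-parallel graphs, against an oblivious adversary, and with no limit on computation.*

*Proof.* Assume $k\ge6$, and take $M=1$, $L=k$, and $d=\lfloor\log_6k\rfloor$. Present the terminals level by level, with the padding terminals last. Let $\mathcal P_j$ be the partition into components after $X_j$ has been served.

The partition $\mathcal P_j$ is determined before the blocks in the live chains of level $j$ are chosen. Each such chain is therefore lucky with probability at most $1/L$. By Corollary 2.3 and Proposition 2.1, the ratio is at least $2-2/k-(2/3)^d$, up to the loss from padding. Finally, $\log_6(3/2)>0.226$. ∎

## 4. A matching family

We now show that Theorem 2.5 is tight. The family will contain, for most parts of a hard optimal solution, a set of nearly the same weight that nearly contains the part. If the boundaries of these sets often touch other such sets, then splitting them off one after another saves weight. If they rarely do, the sets essentially form a shallow forest, and we show that greedy splitting is then already better than 2.

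### 4.1. Constructing the family

Fix an integer $H\ge2$. Recall that $\lambda(u,v)\ge\min\{\lambda(u,x),\lambda(x,v)\}$. A *cluster* is a set of at least two vertices of the form $\{v:\lambda(v,t)\ge\tau\}$. The clusters form a laminar family, so there are fewer than $n$ of them. Let $\lambda(C)$ be the least value of $\lambda$ on pairs in $C$.

Consider a triple $(C,A,z)$, where $C$ is a cluster, $\emptyset\ne A\subsetneq C$, and $z\in V\setminus A$. A set $S$ *fits* the triple if $S\cap C=A$ and $z\notin S$. Let $\mu$ be the least value of $c(S)$ over fitting sets. The triple is a *key* if $\mu\le2H\lambda(C)$.

We count keys by a standard combination of two theorems.

- Lovász [11]: in an Eulerian multigraph, the edges at any vertex can be split off in pairs so that $\lambda$ is preserved between all other vertices.
- Karger and Stein [10]: for an integer $\alpha\ge1$, a connected graph with at most $n$ vertices has at most $n^{2\alpha}$ cuts within a factor $\alpha$ of the minimum.

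**Lemma 4.1.** *There are at most $2n^{4H+2}$ keys.*

*Proof.* Scale the weights to even integers and regard $G$ as an Eulerian multigraph. Given $C$, split off all vertices outside $C$. This never increases a cut, and it leaves a multigraph on $C$ with minimum cut $\lambda(C)$. For each key $(C,A,z)$, the cut defined by $A$ in this multigraph has size at most $2H\lambda(C)$. Hence there are at most $2n^{4H}$ choices of $A$, and at most $n$ choices for each of $C$ and $z$. ∎

The next lemma says that a few sets nearly contain all the near-minimum sets that fit a key. Its sampling step is the symmetry argument used for stable lotteries in committee selection [5].

**Lemma 4.2.** *Fix a key, an integer $r\ge1$, and $\varepsilon>0$. There is a list of at most $n+1$ fitting sets $T$, each with $c(T)\le\mu+r\varepsilon$, with the following property. For every fitting $S$ with $c(S)\le\mu+\varepsilon$, some $T$ in the list satisfies $c(S\setminus T)\le4\mu/r+2\varepsilon$.*

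*Proof.* Let $\mathcal S$ be the collection of fitting sets with $c(S)\le\mu+\varepsilon$. Given $S_1,\dots,S_m\in\mathcal S$, let $L_i$ be the set of vertices that lie in at least $i$ of them, for $1\le i\le m$. Each $L_i$ fits, so $c(L_i)\ge\mu$. Every edge contributes a nonnegative amount to

$$\Sigma=\sum_ic(S_i)-\sum_ic(L_i).$$

Taking $m=r$, we get $c(S_1\cup\dots\cup S_r)=c(L_1)\le\mu+r\varepsilon$.

Now take $m=r+1$, and let $Y_i=S_i\setminus\bigcup_{j\ne i}S_j$. The sets $Y_i$ partition $L_1\setminus L_2$. An edge with exactly one end in $L_1\setminus L_2$ lies in $\delta(L_1)$ or $\delta(L_2)$. An edge between two different sets $Y_i$ contributes twice its weight to $\Sigma$. Thus

$$\sum_ic(Y_i)\le c(L_1)+c(L_2)+\Sigma\le(r+1)(\mu+\varepsilon)-(r-1)\mu=2\mu+(r+1)\varepsilon.$$

Draw the $S_i$ independently and uniformly from any nonempty $\mathcal S'\subseteq\mathcal S$. By symmetry, $\mathbb E\,c(Y_{r+1})\le2\mu/r+\varepsilon$. By averaging and Markov's inequality, some $T=S_1\cup\dots\cup S_r$ has the required property for at least half of $\mathcal S'$. Start from $\mathcal S'=\mathcal S$ and repeat with the sets that remain. Since $|\mathcal S|\le2^n$, at most $n+1$ rounds are needed. ∎

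The family $\mathcal F$ contains a minimum $u$–$v$ cut for each pair $u,v$. It also contains the list of Lemma 4.2 for each key, each $r\in\{1,\dots,n\}$, and each $\varepsilon\in\{\mu/n,2\mu/n,\dots,\mu\}$. Hence

$$|\mathcal F|\le n^2+2n^{4H+4}(n+1)\le n^{4H+7}.$$

### 4.2. Splitting off the terminals

Fix $X$, $k$, and an optimal partition into $k$ parts. Keep one terminal from each part and ignore the other terminals. Let $S_t$ be the part of $t$, and let $D_t=c(S_t)$. Scale the weights so that $\sum_tD_t=2\,\mathrm{OPT}=1$. Write the cost of the cheapest $\mathcal F$-partition separating the $k$ terminals as $1-\gamma$. The ratio for this instance is then at most $2-2\gamma$, and our task is to bound $\gamma$ from below.

Order the terminals by nonincreasing $D_t$, starting with $t_1$. Put $\lambda_{t_1}=0$. For $t\ne t_1$, let $p(t)$ be an earlier terminal maximizing $\lambda(t,p(t))$, and call this maximum $\lambda_t$. Any set containing $t$ but not $p(t)$ has cut weight at least $\lambda_t$. In particular, $\lambda_t\le D_t$.

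Any $\mathcal F$-partition can be *completed* as follows. Scan the terminals in order. If $t$ shares its part with an earlier terminal, which is then unique, split the part by a minimum cut between the two. This costs at most $\lambda_t$. Completing $\{V\}$ shows that $1-\gamma\le\sum_t\lambda_t$, and so

$$\sum_t(D_t-\lambda_t)\le\gamma,\qquad \frac1k\le D_{t_1}\le\gamma.\tag{2}$$

We first separate the pairs of terminals that are weakly connected.

**Claim 4.3.** *There is an $\mathcal F$-partition $\mathcal K$ of cost at most $\gamma$ in which any two terminals $s,t$ in the same part satisfy $\lambda(s,t)\ge\min\{D_s,D_t\}/2$.*

*Proof.* Fix a value $x$ taken by $\lambda$ on a pair of distinct terminals. The set $Y=\{t:D_t>2x\}$ is a prefix of the order. Consider the equivalence relations $\lambda\ge x$ and $\lambda>x$ on $Y$. A terminal $t$ is the first of its class exactly when $\lambda_t<x$ for the former relation, and $\lambda_t\le x$ for the latter. The latter therefore has $n_x=|\{t\in Y:\lambda_t=x\}|$ more classes.

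Start with the classes of the former relation. While some cell contains a pair with $\lambda(s,t)=x$, refine the cells by a minimum $s$–$t$ cut. Such a cut never divides a class of the latter relation, so at most $n_x$ cuts are used.

Over all $x$, the cuts used have total weight at most $\sum_{t:\,D_t>2\lambda_t}\lambda_t$, which is at most $\gamma$ by (2). Let $\mathcal K$ be their common refinement. ∎

Call $t$ *active* if $D_t\le2\lambda_t$ and $D_t>D_{t_1}/k$. By (2), the values $D_t$ of the inactive terminals sum to at most $3\gamma$. The *band* of an active terminal is the integer $\beta(t)$ with

$$H^{-\beta(t)}D_{t_1}<D_t\le H^{1-\beta(t)}D_{t_1}.$$

Bands range from 1 to $B=\lceil\log_Hk\rceil$.

**Definition 4.4.** *A* system *consists of a vertex set $U_t$ for each active $t$ and an edge set $Z$ such that:*

*(i) $t\in U_t$, and $U_t$ contains no other terminal $s$ with $D_s\ge D_t/H$;*

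*(ii) $Z$ contains every edge of $\delta(U_t)$ with both ends in $S_t$;*

*(iii) if $s\ne t$ are active and $\beta(s)\ge\beta(t)$, then $Z$ contains every edge of $\delta(U_t)$ with an end in $U_s$.*

Several systems can be *combined* by intersecting their sets $U_t$ and taking the union of their sets $Z$. The result is again a system, because an edge leaving an intersection leaves one of the intersected sets.

**Lemma 4.5.** *For any vertices $z_t\notin S_t$, there is a system with $z_t\notin U_t$ for all active $t$ and with $w(Z)\le23\sqrt\gamma$.*

*Proof.* For active $t$, let $C_t=\{v:\lambda(v,t)\ge D_t/(2H)\}$. This set contains $t$ and $p(t)$. The triple $(C_t,S_t\cap C_t,z_t)$ is a key, since its value $\mu_t$ satisfies

$$D_t/2\le\lambda_t\le\mu_t\le D_t\le2H\lambda(C_t).$$

Let $\varepsilon_t$ be the least positive multiple of $\mu_t/n$ that is at least $D_t-\mu_t$. Then $\varepsilon_t\le\mu_t$, and (2) gives $\sum_t\varepsilon_t\le\gamma+1/n\le2\gamma$. Let $r=\lceil\gamma^{-1/2}\rceil$, which is at most $n$ by (2). Lemma 4.2 provides fitting sets $T_t\in\mathcal F$ with

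$$\sum_{t\text{ active}}\big(c(T_t)-\lambda_t\big)\le\gamma+2r\gamma\le5\sqrt\gamma,\qquad \sum_{t\text{ active}}c(S_t\setminus T_t)\le\frac4r+4\gamma\le8\sqrt\gamma.\tag{3}$$

Let $K_t$ be the part of $\mathcal K$ containing $t$, and put $U_t=T_t\cap K_t$. By Claim 4.3, a terminal $s\ne t$ in $K_t$ with $D_s\ge D_t/H$ lies in $C_t\setminus S_t$, and hence outside $T_t$. This proves (i).

Starting from $\mathcal K$, process the active terminals in order of nonincreasing band. At the turn of $t$, split its current part by $T_t$. By (i) and induction, that part is $K_t$ minus the sets $U_s$ of the terminals already processed. The split therefore costs at most $c(T_t)-\sigma_t$, where $\sigma_t$ is the weight of the edges of $\delta(T_t)$ with an end in such a set $U_s$.

After these splits, the part of each active $t$ lies inside $U_t$. By (i), completing the partition incurs costs only for inactive terminals. The definition of $\gamma$ and (3) now give

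$$1-\gamma\ \le\ \gamma+\sum_t\lambda_t+5\sqrt\gamma-\sum_{t\text{ active}}\sigma_t.$$

Since $\sum_t\lambda_t\le1$, we get $\sum\sigma_t\le7\sqrt\gamma$.

Run this process a second time with the order inside each band reversed. Between them, the two runs count every edge of $\delta(T_t)$ with an end in some $U_s$ with $s\ne t$ and $\beta(s)\ge\beta(t)$. These edges have total weight at most $14\sqrt\gamma$.

Let $Z$ consist of these edges, the edges crossed by $\mathcal K$, and all the sets $\delta(S_t\setminus T_t)$. Every edge of $\delta(U_t)$ is crossed by $\mathcal K$ or lies in $\delta(T_t)$, so (ii) and (iii) hold. Finally, $w(Z)\le14\sqrt\gamma+\gamma+8\sqrt\gamma\le23\sqrt\gamma$. ∎

### 4.3. Bounding the ratio

Given a system, let $P_t$ be the set of vertices reachable from $t$ by paths that stay in $U_t$ and avoid $Z$. For distinct active terminals, call $s$ a *descendant* of $t$, and $t$ an *ancestor* of $s$, if $s\in P_t$. By (i), this implies $D_s<D_t/H$ and $\beta(s)>\beta(t)$.

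**Lemma 4.6.** *The ancestor relation is that of a rooted forest. Moreover, there is an edge set $Z'$ with $w(Z')\le2w(Z)+\gamma$ such that, if an edge outside $Z'$ joins $S_s$ to $S_t$ for distinct active $s$ and $t$, then one of them is an ancestor of the other.*

*Proof.* Suppose that $s\ne t$, $\beta(s)\ge\beta(t)$, and $P_s$ meets $P_t$. The set $P_s$ is connected by edges outside $Z$ with ends in $U_s$. By (iii), none of these edges lies in $\delta(U_t)$. Hence $P_s\subseteq P_t$, and $s$ is a descendant of $t$. The sets $P_t$ are therefore laminar and the ancestor relation is containment, which proves the first statement.

Let $x_t$ be the weight of the edges of $\delta(S_t)$ whose end in $S_t$ lies outside $P_t$. Let $y_t$ be the weight of the edges between $S_t\cap P_t$ and $S_t\setminus P_t$. The latter edges belong to $Z$, by (ii) and the definition of $P_t$, so $\sum_ty_t\le w(Z)$. Also

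$$\lambda_t\le c(S_t\cap P_t)=D_t-x_t+y_t.$$

Thus $\sum_tx_t\le\gamma+w(Z)$. Obtain $Z'$ by adding to $Z$ the edges counted in the $x_t$.

Now let $uv\notin Z'$, with $u\in S_s$, $v\in S_t$, and $\beta(s)\ge\beta(t)$. Then $u\in P_s$ and $v\in P_t$. By (iii) we have $u\in U_t$, and so $u\in P_t$. Thus $P_s$ meets $P_t$, and $s$ is a descendant of $t$. ∎

**Lemma 4.7.** *Let $R$ be a set of active terminals with at most $\rho$ members on any root-to-leaf path of the forest. Suppose that the values $D_t$ of all terminals outside $R$ sum to at most $\xi$. Then*

$$1\le2^\rho\big(\xi+3\gamma+4w(Z)\big).$$

*Proof.* For $0\le i<\rho$, let $R_i$ consist of the members of $R$ with exactly $i$ ancestors in $R$, and let $m_i=\sum_{t\in R_i}D_t$. For $t\in R_i$, let $Q_t$ be the union of $S_t$ and the parts $S_s$ of its descendants in $R$. For fixed $i$, the sets $Q_t$ are disjoint. Also $p(t)\notin Q_t$, so $c(Q_t)\ge\lambda_t$.

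By Lemma 4.6, an edge outside $Z'$ that leaves $Q_t$ enters a part $S_u$ with $u\notin R$ or $u\in R_0\cup\dots\cup R_{i-1}$. An edge of $Z'$ leaves at most two of the sets $Q_t$. With (2), this gives

$$m_i\le\gamma+\sum_{t\in R_i}c(Q_t)\le\gamma+2w(Z')+\xi+\sum_{j<i}m_j\le\theta+\sum_{j<i}m_j,$$

where $\theta=\xi+3\gamma+4w(Z)$. By induction $m_i\le2^i\theta$. Therefore $1\le\xi+\sum_im_i\le2^\rho\theta$. ∎

**Corollary 4.8.** $\gamma\ge10^{-4}\cdot4^{-B}$.

*Proof.* Use Lemma 4.5 with $z_t=p(t)$. Apply Lemma 4.7 to the set of all active terminals, with $\rho=B$ and $\xi=3\gamma$. This gives $1\le98\cdot2^B\sqrt\gamma$. ∎

For small $H$ we can do better, by using the vertices $z_t$ to make the forest shallower.

**Corollary 4.9.** *If $H=2$, then $\gamma\ge2^{-O(\sqrt{\log k})}$.*

*Proof.* Let $g=\lceil\sqrt B\rceil$ and $N=g\,2^{2g+1}$. Take the system of Lemma 4.5 with $z_t=p(t)$. Call a descendant $s$ of $t$ *near* if $\beta(s)-\beta(t)<g$, and let $N_t$ be the number of near descendants of $t$.

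Each $s$ is a near descendant of fewer than $g$ terminals $t$, and each of these has $D_t\le2^gD_s$. Hence $\sum_tN_tD_t\le g\,2^g$. Let $R$ be the set of active terminals with $N_t\le N$. The values $D_t$ outside $R$ then sum to at most $\xi=2^{-g-1}+3\gamma$.

Apply Lemma 4.5 another $N$ times. In the $i$th application, let $z_t$ be the $i$th near descendant of $t$, or $p(t)$ if there is none. Combine all $N+1$ systems. The combined system has $w(Z)\le23(N+1)\sqrt\gamma$.

Combining can only shrink the sets $P_t$, so it creates no new descendants. Each member of $R$ has lost all its near descendants. Along a root-to-leaf path of the new forest, the bands of the members of $R$ therefore differ by at least $g$. Since $B\le g^2$, Lemma 4.7 applies with $\rho=g$ and gives

$$1\le\tfrac12+98\cdot2^g(N+1)\sqrt\gamma.$$

Thus $\gamma\ge2^{-O(g)}$. ∎

Given $h\ge15$, take $H=\lfloor(h-7)/4\rfloor$. Then $|\mathcal F|\le n^h$ and $B=O(1+\log k/\log h)$. Every key for the parameter 2 is also a key for $H$, so $\mathcal F$ contains a family to which Corollary 4.9 applies. The two corollaries give our upper bound.

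**Theorem 4.10.** *There is a constant $a$ such that, for every $h\ge15$, every connected weighted graph has a family of at most $n^h$ sets whose $k$-ratio is at most $2-2^{-a\phi(k,h)}/a$ for all $2\le k\le n$.*

For fixed $0<\delta\le1$ and large $n$, the choice $h=n^{\delta/2}$ gives at most $2^{n^\delta}$ sets and $\phi\le2/\delta$. The ratio is then $2-2^{-O(1/\delta)}$, which matches the bound at the end of section 2 up to the constant in the exponent.

## 5. Conclusions

We have determined, up to constants in the exponent, how the ratio obtainable from precomputed cuts depends on their number. The ratio $2-2/k$ of the Gomory–Hu tree can be improved with polynomially many cuts. Its leading constant cannot be improved with $2^{n^{o(1)}}$ cuts, nor by an online algorithm. The following questions remain.

- For fixed $h$, can a family as in Theorem 4.10 be constructed and used in polynomial time?
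- What is the best ratio for families of $O(n)$ sets?
- The optimal online ratio falls short of 2 by an amount between $2/k$ and $O(k^{-0.226})$. What is the correct exponent?
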